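\documentclass[aps,pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}

\def\C{{\bf C}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\q{{\bf q}}
\def\Im{{\rm Im}\,}

\begin{document}

\title{Solvability and unsolvability of noncolliding meanders\\
for families of vicious walkers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study $N$ one-dimensional walkers with equal diffusion constants, grouped
into families so that only members of different families are forbidden to meet.
We assume that there are at least two families and that one of them has at least
two members, so that the usual determinantal formula is lost. A system is called
solvable if the final density of its meander is D-finite. We prove that for
Bessel processes of any real dimension $d\geq1$, and in particular for Brownian
motions with an absorbing wall, the system is solvable if and only if $N=3$. For
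Brownian motions without a wall it is solvable if and only if $N\leq4$. Three
Bessel walkers have a hidden symmetry of fourth order for every such $d$, and
their survival exponents are determined exactly by an explicit three-term
recurrence with one linear constraint. For the unsolvable systems it follows
that the final positions are not the eigenvalues of any matrix built
polynomially from finitely many Gaussian variables.
\end{abstract}

\maketitle

\section{INTRODUCTION}

Few many-particle systems out of equilibrium can be solved exactly, and a
solution usually reflects a symmetry that the definition of the model does not
display. When no solution is found, it is seldom known whether a symmetry has
been overlooked or none is available. In the present paper we decide the
question of solvability, in a precise sense, for a whole class of systems of
diffusing particles with annihilation on contact.

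The basic example is the vicious walk of Fisher \cite{Fis84}, in which no two
walkers may meet. Its Green function is a determinant \cite{KM59}. If the
walkers start together and are conditioned to survive until time $T$, we obtain
the noncolliding {\it meander}, whose final positions are distributed as the
eigenvalues of the Gaussian orthogonal ensemble \cite{KT02}. Katori, Tanemura,
Nagao and Komatsuda \cite{KTNK03} extended this correspondence to walkers with a
wall and to Bessel processes of even dimension, using the generalized meanders
of Yor \cite{Yor92}. They found the Bogoliubov-deGennes and the chiral
ensembles, respectively. They suggested that problems of vicious-walker type
might in general be solved by finding a hidden symmetry in a larger space and
integrating out auxiliary variables. They closed by raising the question of the
solvability and unsolvability of several related models.

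Three of those models belong to one class, the {\it families of vicious walkers}
of Cardy and Katori \cite{CK03}. Here the walkers are divided into families of
sizes $(n_1,\dots,n_m)$, listed from left to right, and members of the same
family pass through each other. The case of two families, one of which is a
single walker, is the lion-lamb problem \cite{BG91,KR96}, also known as the
leader problem \cite{AJMKR03}. We call a system {\it mixed} if $m\geq2$ and some
$n_i\geq2$. Every other system consists of independent walkers or of ordinary
vicious walkers.

Three Brownian walkers on the whole line reduce to a planar wedge and are
elementary. For larger mixed systems the information long came from
$\varepsilon$-expansions \cite{CK03}, eigenvalue bounds \cite{RT09} and
certified numerics \cite{DS20}. Recently Biroli \cite{Bir26} reported a hidden
symmetry and an exact solution for one lamb and three lions on the whole line,
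and we claim no novelty for the solvability of that system. It leads to two
problems: (i) to determine all the solvable mixed systems, for arbitrary $N$ and
for the Bessel walkers of \cite{KTNK03} as well as Brownian ones, and (ii) to
solve the solvable Bessel systems explicitly.

As is customary for lattice models \cite{Gut00}, our test of solvability is
D-finiteness. An analytic function of $\x=(x_1,\dots,x_N)$ is {\it D-finite} if
its partial derivatives of all orders span a finite-dimensional vector space
over the field $\C(\x)$ of rational functions. This class contains the algebraic
functions and the eigenvalue densities of \cite{KT02,KTNK03}, and it is closed
under sums and products. The answer to problem (i) is the following.

\medskip\noindent
{\bf Theorem 1.} {\it Consider a mixed system of $N$ walkers with equal
diffusion constants, and let $g_T$ be the final density (\ref{eqn:g}) of its
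meander. If the walkers are Bessel processes of a real dimension $d\geq1$, or
Brownian motions with an absorbing wall, then $g_T$ is D-finite if and only if
$N=3$. If they are Brownian motions on the whole line, then $g_T$ is D-finite if
and only if $N\leq4$.}
\medskip

In particular, the problem of one lamb and four or more lions is unsolvable in
this sense.

Section II sets up the model. In Section III we show that three Bessel walkers
have a conserved quantity of fourth order for every $d\geq1$, although no
rotation group acts in general, and that their spectrum is simple in the
relevant symmetry sector. This gives the solvable half of Theorem 1. In Section
IV we solve problem (ii) by giving a necessary and sufficient condition for a
number to belong to this spectrum (Theorem 2). In Section V the same conserved
quantity is used to prove that all larger systems are unsolvable. We deduce
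there that Gaussian auxiliary variables, as used in \cite{KTNK03}, cannot
represent these systems. Section VI contains concluding remarks.

\section{FAMILIES OF WALKERS AND THEIR MEANDERS}

We distinguish two cases. In the {\it Bessel case} the walkers are independent
Bessel processes of dimension $d\geq1$, reflected at the origin if $d<2$. Their
generator and reversible density are
$$
{\cal L}=\frac12\sum_{i=1}^N\left(\frac{\partial^2}{\partial x_i^2}
+\frac{d-1}{x_i}\frac{\partial}{\partial x_i}\right),\qquad
w(\x)=\prod_{i=1}^N x_i^{d-1}.
$$
In the {\it free case} they are standard Brownian motions on the whole line, so
that $2{\cal L}$ is the Laplacian and $w=1$.

Let $\Omega$ be the cone in which each family lies entirely to the left of the
next one. Let $h$ be the positive homogeneous solution of ${\cal L}h=0$ in
$\Omega$ that vanishes where two families touch. Its restriction to the unit
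sphere is the ground state of the angular part of ${\cal L}$, defined by the
Dirichlet form with weight $w$. Write $2\psi$ for the degree of $h$. Separation
of variables \cite{DeB87} shows that the survival probability is asymptotically
a constant times $h(\x)t^{-\psi}$. It also shows that, as the starting point
tends to the origin, the density at time $T$ conditioned on survival tends to
\begin{equation}
g_T(\y)\propto h(\y)\,w(\y)\,e^{-|\y|^2/2T}.
\label{eqn:g}
\end{equation}
The generalized meanders of Yor carry an additional factor
$\prod_i y_i^{-\kappa}$. The absorbing wall is the case $d=3$, $\kappa=1$
\cite{KTNK03}, and its survival exponent is $\psi+N/2$. All the factors
multiplying $h$ have rational logarithmic derivatives. Hence in every case
{\it $g_T$ is D-finite if and only if $h$ is}.

The function $h$ is symmetric within each family, so we restrict it to the
chamber $W=\{x_1<\dots<x_N\}$, with $x_1>0$ in the Bessel case. Put
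$\varepsilon_j=1$ if the walkers $j$ and $j+1$ are in the same family, and
$\varepsilon_j=-1$ otherwise. On the face $x_j=x_{j+1}$ we then have a Neumann
or a Dirichlet condition, respectively. If $s_j$ exchanges $x_j$ and $x_{j+1}$,
then $h$ continues analytically across this face as $\varepsilon_jh\circ s_j$.
The system is mixed exactly when $\varepsilon_j\neq\varepsilon_{j+1}$ for some
$j$.

We write $\varrho=e^{2\pi i/3}$. For a mixed system of three free walkers,
$\Omega$ is the product of a line and a wedge of angle $2\pi/3$, and
\begin{equation}
h(\x)=\Im(\xi\cdot\x)^{3/2},\qquad \xi\propto(1,\varrho,\varrho^2).
\label{eqn:wedge}
\end{equation}
This function is algebraic, and hence D-finite.

\section{HIDDEN SYMMETRY AND SIMPLICITY OF THE SPECTRUM}

\subsection{Commuting operators}

Consider three Bessel walkers. Put $a=d/2$, $t_i=x_i^2$,
$\partial_i=\partial/\partial t_i$ and $B_i=t_i\partial_i^2+a\partial_i$, so
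that ${\cal L}=2\sum_iB_i$. Define
\begin{align}
G_{ij}&=-t_it_j(\partial_i-\partial_j)^2+a(t_i-t_j)(\partial_i-\partial_j)
\nonumber\\
&=\theta_{ij}(\theta_{ij}+2a-1)-(t_i+t_j)(B_i+B_j),
\label{eqn:G}
\end{align}
where $\theta_{ij}=t_i\partial_i+t_j\partial_j$. This is the Casimir operator of
the algebra $sl_2$ generated by $t_i+t_j$ and $B_i+B_j$. It therefore commutes
with $\sigma=\sum_it_i$, with $\theta=\sum_it_i\partial_i$ and with ${\cal L}$,
and consequently with
$$
\Lambda=G_{12}+G_{13}+G_{23}=\theta(\theta+3a-1)-\sigma\sum_iB_i .
$$
The $G_{ij}$ are the known generators of the Racah algebra \cite{KMP07}. They
act along the spheres $\sigma={\rm const}$, and $\Lambda$ is the angular
operator. If $u$ is a function on the unit sphere, then $\sigma^\psi u$ is
annihilated by ${\cal L}$ exactly when
\begin{equation}
\Lambda u=\lambda u,\qquad \lambda=\psi(\psi+3a-1).
\label{eqn:eig}
\end{equation}
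In the variables $\x$ we have
$G_{ij}=-\frac14(x_i\partial_{x_j}-x_j\partial_{x_i})^2$ plus first-order terms,
which are absent for $d=1$. Up to a common constant, the principal symbols of
the three operators at a covector $\xi$ are thus $L_1^2,L_2^2,L_3^2$, where
$L=\x\times\xi$. These are algebraically independent on each sphere. We shall
use the operators
$$
K=2(G_{12}^2+G_{13}^2+G_{23}^2)-\Lambda^2,\qquad
S=G_{12}^3+G_{13}^3+G_{23}^3 .
$$
Both commute with $\Lambda$ and with all permutations and sign changes of the
$x_i$.

The operators with $d=1$ also act on four free walkers. Remove the center of
mass and use the orthonormal coordinates
\begin{equation}
X_1=\frac{x_1-x_2-x_3+x_4}{2},\quad
X_2=\frac{-x_1+x_2-x_3+x_4}{2},\quad
X_3=\frac{-x_1-x_2+x_3+x_4}{2}.
\label{eqn:X}
\end{equation}
Permutations of the four walkers become signed permutations of the $X_i$. The
chamber cuts out the spherical triangle $\Delta'=\{|X_1|<X_2<X_3\}$, whose sides
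$X_2=X_1$, $X_3=X_2$ and $X_2=-X_1$ carry the signs
$\varepsilon_1,\varepsilon_2,\varepsilon_3$.

Let $\Delta$ be the spherical triangle $\{0<x_1<x_2<x_3\}$. We treat three
eigenvalue problems for $\Lambda$ together:
\begin{description}
\item{(a)} the triangle $\Delta$, with any $d\geq1$ and
$\varepsilon_1=-\varepsilon_2$;
\item{(b)} the triangle $\Delta'$, with $d=1$ and
$\varepsilon_1=-\varepsilon_3$;
\item{(c)} the triangle $\Delta$, with $d=1$, $\varepsilon_1=-\varepsilon_2$,
and a Dirichlet condition on $x_1=0$.
\end{description}
The remaining mixed problems on $\Delta'$ have
$\varepsilon_1=\varepsilon_3=-\varepsilon_2$. By parity in $X_1$, each of them
is the direct sum of (a) with $d=1$ and of (c). Its ground state belongs to (a).

\subsection{Behavior at the triple collision}

In each of (a), (b) and (c) there is exactly one corner $V$ of angle $\pi/3$
whose two sides have opposite signs. We may take $V=(1,1,1)/\sqrt3$. Near every
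other point of the closed triangle the reflections with the prescribed signs are
consistent. They extend an eigenfunction to a smooth solution of
(\ref{eqn:eig}).

In (a), smoothness on the degenerate side $t_1=0$ means smoothness in the
variables $t_i$ up to the boundary, and it can be seen as follows. On the whole
simplex $\sigma=1$ the operator $\Lambda$ has a basis of polynomial
eigenfunctions. Hence $\|e^{-s\Lambda}v\|_{C^k}$ grows at most as a power of
$1/s$ as $s\to0$, for $v\in L^2(w)$. Away from the support of $v$, the function
$e^{-s\Lambda}v$ is smaller than every power of $s$ in $L^2(w)$, by the
Davies-Gaffney estimate \cite{Dav92}. By interpolation the same is true in every
$C^k$. Now take $v=(\Lambda-\lambda)(\chi u)$, where the cutoff $\chi$ equals $1$
near the point in question, and use
$$
\chi u=e^{-(\Lambda-\lambda)}(\chi u)+\int_0^1e^{-s(\Lambda-\lambda)}v\,ds .
$$

Call a solution of (\ref{eqn:eig}) {\it admissible} if it extends smoothly in
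this way at all points other than $V$, and grows at most as an inverse power of
the distance to $V$. The operators $K$ and $S$ preserve admissibility.

Take a stereographic coordinate $z$ centered at $V$, in which the corner is
$0<\arg z<\pi/3$ and the Dirichlet side is $\arg z=0$. Six reflections around
$V$ take $u$ to $-u$. Thus $u$ is single-valued in $\zeta=z^{1/2}$, like the
two-valued eigenfunctions of Taubes and Wu \cite{TW20}. In the variable $\zeta$,
Eq.~(\ref{eqn:eig}) is the Laplace equation with analytic lower-order terms. By
the local theory of zeros and poles of such equations \cite{Ber55}, a nonzero
admissible solution has a homogeneous harmonic leading term. The two boundary
conditions determine its form:
\begin{equation}
u=b\,\Im z^\mu+o(|z|^\mu),\qquad b\neq0,\qquad \mu\in\tfrac32+3{\bf Z}.
\label{eqn:order}
\end{equation}
This expansion may be differentiated. We call $\mu$ the {\it order} of $u$. The
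eigenfunctions are the admissible solutions of positive order. The ground state
has order $3/2$, since it is positive.

The following fact will be used twice:
\begin{equation}
\mbox{\it admissible solutions of orders $3/2$ and $-3/2$ cannot have the same
$\lambda$.}
\label{eqn:green}
\end{equation}
Indeed, apply Green's formula to two such solutions on the triangle with
$\{|z|<r\}$ removed. The flux through the sides is zero; on the degenerate side
it carries the factor $t_1^a$. By (\ref{eqn:order}), the flux through $|z|=r$
tends to a nonzero multiple of $\int_0^{\pi/3}\sin^2(3\phi/2)\,d\phi$ as
$r\to0$. This is a contradiction.

\subsection{The conserved quantity}

Write $\partial=\partial/\partial z$. On solutions of (\ref{eqn:eig}) all mixed
derivatives can be eliminated. An operator of order $n$ then takes the form
$\sum_{j\leq n}(k_j\partial^j+\bar k_j\bar\partial^j)$, where $k_n$ is its
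principal symbol at the covector $dz$. The coefficients $k_n$ and $k_{n-1}$ do
not depend on $\lambda$.

Regard $dz$ as a vector $\xi\in\C^3$ tangent to the sphere. Then
$\x\times\xi=\pm i\xi$, and the direction of $\xi$ parametrizes the conic
$\sum\xi_i^2=0$ holomorphically in $z$. Up to nonvanishing factors, the top
coefficients of $K$ and $S$ are therefore $\sum\xi_i^4$ and $\sum\xi_i^6$. The
quartic $\sum\xi_i^4=0$ meets the conic in the eight distinct points
$$
(1,\pm\varrho,\pm\varrho^2),\qquad(1,\pm\varrho^2,\pm\varrho).
$$
By B\'ezout's theorem these are all the intersections, and they are simple. They
correspond to $\x=(\pm1,\pm1,\pm1)/\sqrt3$, and at each of them
$\sum\xi_i^6=3$. Hence the top coefficient of $S$ is nonzero at $V$. The top
coefficient of $K$ vanishes in the open octant only at $V$, where
$k_4=cz(1+O(|z|))$ with $c\neq0$.

Let $u$ be as in (\ref{eqn:order}). Since $\mu$ is not an integer,
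\begin{equation}
\mbox{\it $Su$ has order exactly $\mu-6$.}
\label{eqn:S}
\end{equation}
Similarly, the coefficient of $\Im z^{\mu-3}$ in $Ku$ is
$b\mu(\mu-1)(\mu-2)\{c(\mu-3)+k_3(0)\}$. For the ground state this coefficient
must vanish, by (\ref{eqn:green}). Hence $k_3(0)=3c/2$, and we obtain the local
formula
\begin{equation}
Ku=bc\,\mu(\mu-1)(\mu-2)\left(\mu-\tfrac32\right)\Im z^{\mu-3}
+o(|z|^{\mu-3}),
\label{eqn:K}
\end{equation}
valid for all $\lambda$ and $\mu$. Thus $K$ lowers the order by exactly $3$
unless $\mu=3/2$, and it never turns a positive order into a negative one. In
particular $K$ preserves every eigenspace. This is the hidden symmetry.

Suppose that some eigenfunction had order at least $9/2$. Repeated application
of $K$ would give eigenfunctions of orders $9/2$ and $3/2$ with the same
$\lambda$. By (\ref{eqn:S}), $S$ would map the first of them to an admissible
solution of order $-3/2$, contrary to (\ref{eqn:green}). Every eigenfunction
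therefore has order $3/2$. In an eigenspace of dimension two or more the leading
term could be cancelled, so no such eigenspace exists. We have proved the
following.

\medskip\noindent
{\bf Proposition.} {\it In each of the problems (a), (b) and (c) every
eigenvalue of $\Lambda$ is simple, and every eigenfunction satisfies $Ku=Eu$ for
a real number $E$.}
\medskip

Now let $u$ be any local solution of $\Lambda u=\lambda u$ and $Ku=Eu$. Applying
$\partial$ to the second equation expresses $k_4\partial^5u$ through the nine
functions
$$
U=(u,\partial u,\dots,\partial^4u,\bar\partial u,\dots,\bar\partial^4u).
$$
Applying $\bar\partial$ does the same for $\bar k_4\bar\partial^5u$. Hence
\begin{equation}
\partial U=A_1U,\qquad\bar\partial U=A_2U,
\label{eqn:pf}
\end{equation}
where the matrices $A_1$ and $A_2$ are rational in $z$ and $\bar z$. They are
analytic in the open octant except at $V$, where they are $O(1/|z|)$.

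The coordinates $z$ and $\bar z$ lie in the quadratic extension $\C(\x,|\x|)$ of
$\C(\x)$. So (\ref{eqn:pf}) and homogeneity show that $h$ is D-finite for three
Bessel walkers and for four free walkers. Together with (\ref{eqn:wedge}), this
proves the ``if'' parts of Theorem 1.

\section{EXACT SOLUTION FOR THREE BESSEL WALKERS}

We now solve problem (a). The families $(2,1)$ have
$(\varepsilon_1,\varepsilon_2)=(1,-1)$, and the families $(1,2)$ have
$(\varepsilon_1,\varepsilon_2)=(-1,1)$. Problem (a) describes the modes that are
symmetric in the two members of the larger family. The antisymmetric modes are
those of ordinary vicious walkers and are known.

\subsection{Restriction to the wall}

Let $\Phi$ be a solution of ${\cal L}\Phi=0$ that is homogeneous of degree
$\psi$ in $t$ and smooth up to $t_1=0$. Define its {\it trace} $f$ by
$$
F(t_2,t_3)=\Phi(0,t_2,t_3)=(t_2+t_3)^\psi f(\eta),\qquad
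\eta=\frac{t_3-t_2}{t_3+t_2}.
$$
The equation determines the Taylor series of $\Phi$ in $t_1$ to be
\begin{equation}
\sum_{j=0}^\infty\frac{(-t_1)^j}{j!\,a(a+1)\cdots(a+j-1)}\,(B_2+B_3)^jF .
\label{eqn:series}
\end{equation}
In particular, on $t_1=0$ we have $G_{1j}\Phi=t_j(B_2+B_3+a\partial_j)F$ for
$j=2,3$. Using (\ref{eqn:G}) for $B_2+B_3$, we find that $G_{23}$ and
$G_{13}-G_{12}$ act on traces as
$$
G=-(1-\eta^2)\frac{d^2}{d\eta^2}+2a\eta\frac{d}{d\eta},\qquad
H=\eta(\lambda-G)+a(1-\eta^2)\frac{d}{d\eta},
$$
respectively. Since $G_{12}+G_{13}$ acts as $\lambda-G$, the equation
$K\Phi=E\Phi$ becomes
\begin{equation}
(3G^2-2\lambda G+H^2)f=Ef .
\label{eqn:ode}
\end{equation}

The condition on the side $t_2=t_3$ gives $f(-\eta)=\varepsilon_2f(\eta)$. For
the side $t_1=t_2$, consider $\widetilde\Phi=\Phi-\varepsilon_1\Phi\circ s_1$
near the corner $P=(0,0,1)$, where $\eta=1$, and let $\widetilde f$ be its
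trace. At $P$ we have $G_{12}\Phi=0$, and hence
$G_{13}\Phi=(\lambda-G_{23})\Phi$. It follows that
$$
\widetilde f(1)=(1-\varepsilon_1)f(1),\qquad
2a\widetilde f'(1)=(G\widetilde f)(1)
=(1+\varepsilon_1)(Gf)(1)-\varepsilon_1\lambda f(1).
$$
Both quantities vanish if and only if
\begin{equation}
f(1)=0\quad\mbox{for }(1,2),\qquad\qquad
2(Gf)(1)=\lambda f(1)\quad\mbox{for }(2,1).
\label{eqn:corner}
\end{equation}

The trace of an eigenfunction $u$ is therefore a smooth solution of
(\ref{eqn:ode}) on $[-1,1]$, of parity $\varepsilon_2$, that satisfies
(\ref{eqn:corner}). It is not identically zero. Otherwise $u$ would vanish to
infinite order at $P$, by (\ref{eqn:series}). Expand $u$ near $P$ in the
eigenfunctions of $G_{12}$. Each coefficient solves an ordinary differential
equation in $t_1+t_2$ with a regular singular point at $0$, and such an equation
has no nonzero solution vanishing there to infinite order. Hence $u$ would
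vanish near $P$, and so everywhere.

\subsection{Reconstruction of the eigenfunction}

Conversely, let $\lambda>0$, and let $f\neq0$ be a solution of (\ref{eqn:ode})
that is analytic on $[-1,1]$, has parity $\varepsilon_2$, and satisfies
(\ref{eqn:corner}). Cauchy's estimates give
$|(B_2+B_3)^jF|\leq C^{j+1}(2j)!$. Hence (\ref{eqn:series}) converges near the
closed side $t_1=0$ to an analytic solution $\Phi$ of ${\cal L}\Phi=0$. An
analytic solution is determined by its trace, so $K\Phi=E\Phi$ and
$\Phi\circ s_2=\varepsilon_2\Phi$.

The trace $\widetilde f$ solves (\ref{eqn:ode}) near $\eta=1$ and vanishes there
at least to second order. The operator in (\ref{eqn:ode}) maps $(1-\eta)^k$ to
$$
16k(k-1)(k+a-1)(k+a-2)(1-\eta)^{k-2}+O\big((1-\eta)^{k-1}\big),
$$
and the coefficient is nonzero for $k\geq2$. Therefore $\widetilde f=0$, and
$\Phi\circ s_1=\varepsilon_1\Phi$ near $P$.

Let $u$ be the restriction of $\Phi$ to the sphere. Integrating (\ref{eqn:pf})
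along paths continues $u$ analytically to the closed triangle with $V$ removed,
which is simply connected. The two reflection identities persist along the two
sides by analyticity. Since $A_1$ and $A_2$ are $O(1/|z|)$, Gronwall's
inequality bounds $u$ by a power of $1/|z|$. Thus $u$ is admissible. By
(\ref{eqn:K}), the equation $Ku=Eu$ forces its order to be $3/2$. Hence $u$ is
an eigenfunction.

\subsection{Three-term recurrence}

Let $P_n$ be the Gegenbauer polynomial of degree $n$ with
$$
GP_n=g_nP_n,\qquad g_n=n(n+2a-1),\qquad P_n(1)=1 .
$$
For $n\geq1$ we have the classical identities
$$
\eta P_n=\frac{(n+2a-1)P_{n+1}+nP_{n-1}}{2n+2a-1},\qquad
(1-\eta^2)P_n'=\frac{g_n(P_{n-1}-P_{n+1})}{2n+2a-1}.
$$
They give $HP_n=\alpha_nP_{n+1}+\beta_nP_{n-1}$, where $\alpha_0=\lambda$,
$\beta_0=0$, and for $n\geq1$
$$
\alpha_n=\frac{(n+2a-1)\{\lambda-n(n+3a-1)\}}{2n+2a-1},\qquad
\beta_n=\frac{n\{\lambda-(n-a)(n+2a-1)\}}{2n+2a-1}.
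$$
Put $\alpha_n=0$ for $n<0$, and
$\delta_n=3g_n^2-2\lambda g_n+\alpha_n\beta_{n+1}+\alpha_{n-1}\beta_n$. For
$f=\sum_n\gamma_nP_n$, Eq.~(\ref{eqn:ode}) becomes
\begin{equation}
\alpha_{n-2}\alpha_{n-1}\gamma_{n-2}+(\delta_n-E)\gamma_n
+\beta_{n+1}\beta_{n+2}\gamma_{n+2}=0 .
\label{eqn:rec}
\end{equation}

After division by $n^4/4$ the three coefficients tend to $1$, $14$ and $1$. By
Poincar\'e's theorem \cite{Gau67}, a solution on the indices of one parity
either terminates or satisfies $\gamma_{n+2}/\gamma_n\to-7\pm4\sqrt3$. A bounded
solution thus decays geometrically, and it defines a function $f$ analytic on
$[-1,1]$. In the other direction, the coefficients of a smooth $f$ decay faster
than every power of $n$. Combining this with the two preceding subsections, we
arrive at the following result.

\medskip\noindent
{\bf Theorem 2.} {\it Let $d=2a\geq1$. A number $\lambda>0$ is an eigenvalue of
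problem (a) if and only if, for some real $E$, the recurrence (\ref{eqn:rec})
has a nonzero bounded solution such that
\begin{align*}
&\mbox{for the families $(1,2)$:}&&n=0,2,4,\dots&&\mbox{and}&&
\sum_n\gamma_n=0;\\
&\mbox{for the families $(2,1)$:}&&n=1,3,5,\dots&&\mbox{and}&&
\sum_n(2g_n-\lambda)\gamma_n=0.
\end{align*}
The eigenvalue is simple, and its eigenfunction is the analytic continuation of
(\ref{eqn:series}) with $f=\sum_n\gamma_nP_n$. The least such $\lambda$ gives
the function $h$ in (\ref{eqn:g}), and the survival exponent is the positive
root of $\psi(\psi+3a-1)=\lambda$.}
\medskip

Where no denominator vanishes, the ratios $\rho_n=\gamma_n/\gamma_{n-2}$ of the
bounded solution are given by the continued fraction
$$
\rho_n=\frac{\alpha_{n-2}\alpha_{n-1}}
{E-\delta_n-\beta_{n+1}\beta_{n+2}\,\rho_{n+2}} .
$$
The lowest equation in (\ref{eqn:rec}) and the sum in Theorem 2 are then two
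explicit equations for $(\lambda,E)$. The ratios tend to $-0.0718$, so a few
terms suffice in practice. Truncation gives the following values of $\psi$. They
are illustrations, not certified enclosures.
\begin{center}
\begin{tabular}{c|cccc}
families & $d=1$ & $d=2$ & $d=3$ & $d=5$\\ \hline
$(2,1)$ & 1.19494 & 1.25537 & 1.28868 & 1.32682\\
$(1,2)$ & 1.87375 & 1.80561 & 1.76283 & 1.71134
\end{tabular}
\end{center}

By Section III-A, the column $d=1$ also gives the exponents of four free walkers
in the families $(2,2)$ and $(1,2,1)$, respectively. Adding $3/2$ to the column
$d=3$ gives the exponents for an absorbing wall. For the families $(1,2)$ with a
wall, $4\lambda+12\simeq49.1099$ is the first Dirichlet eigenvalue of the
spherical triangle with angles $(2\pi/3,\pi/4,\pi/4)$. This agrees with the
independent computation in \cite{DS20}.

\section{UNSOLVABILITY OF ALL LARGER SYSTEMS}

Let the system be mixed, with $N\geq4$ in the Bessel case and $N\geq5$ in the
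free case. We expand $h$ in the modes of a solvable subsystem. If $h$ were
D-finite, the simplicity of the spectrum would force a polynomial relation
between the two conserved quantities of the subsystem. We then show that a
triple collision involving a walker outside the subsystem violates every such
relation.

\subsection{Expansion in the modes of a subsystem}

Let $j$ be the first index with $\varepsilon_j\neq\varepsilon_{j+1}$, and put
$I=\{j,j+1,j+2\}$.

In the Bessel case let $J=I$. Since $\varepsilon_1=\dots=\varepsilon_j$,
reflection extends $h$ to a symmetric or antisymmetric solution for all
orderings of $x_1,\dots,x_{j+1}$ below $x_{j+2}$. Write
$(x_j,x_{j+1},x_{j+2})=r\omega$, with $\omega\in\Delta$ and $1<r<2$. Let the
vector $\q$ of the other $N-3$ coordinates range over a small box in which
$0<x_1<\dots<x_{j-1}<1/2$ and $2<x_{j+3}<\dots<x_N$. We have
$x_{j+2}\geq r/\sqrt3>1/2$. So $h$ is defined on this whole product region, and
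in the variable $\omega$ it has the boundary conditions of problem (a).

In the free case let $J$ consist of four consecutive indices containing $I$.
Write their coordinates (\ref{eqn:X}) as $r\omega$, with $\omega\in\Delta'$ and
$1<r<2$. Let $\q$ consist of their center of mass and the other $N-4$
coordinates. It ranges over a small box in which the other walkers are ordered
and far from these four.

In both cases $h$ is a bounded solution of finite energy of an equation
$({\cal A}-4r^{-2}\Lambda)h=0$. Here ${\cal A}$ is the Laplacian in $(r,\q)$
with an analytic drift, and $\Lambda$ and $K$ refer to the walkers in $J$. By
the Proposition there is an orthonormal basis $\varphi_k(\omega)$ with
$$
\Lambda\varphi_k=\lambda_k\varphi_k,\qquad K\varphi_k=E_k\varphi_k .
$$
Each value of $\lambda$ occurs at most twice. It can occur twice only for the
direct sum of (a) and (c), and then the two values of $E$ are different.
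Otherwise a combination of the two eigenfunctions would satisfy $Ku=Eu$ and have
order at least $9/2$ at $V$, contrary to (\ref{eqn:K}).

Write $h=\sum_kc_k(r,\q)\varphi_k(\omega)$. The $c_k$ are analytic and uniformly
bounded, and ${\cal A}c_k=4\lambda_kr^{-2}c_k$. Let $v_i$ be the coordinates
$(r,\q)$ measured from the center of their box. For a small $\epsilon>0$ and
large $k$, the function $\sum_i\cosh(\epsilon\sqrt{\lambda_k}\,v_i)$ is a
supersolution. On the box of half the size, the maximum principle then gives
\begin{equation}
|c_k(r,\q)|\leq Ce^{-\epsilon'\sqrt{\lambda_k}},\qquad\epsilon'>0 .
\label{eqn:decay}
\end{equation}
The $\lambda_k$ grow at least linearly in $k$. On compact subsets of the open
triangle, each derivative of $\varphi_k$ is bounded by a power of $\lambda_k$.
The expansion may therefore be differentiated termwise in $\omega$.

\subsection{An algebraic relation between the conserved quantities}

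Assume that $h$ is D-finite. We begin with a counting argument of the kind used
by Lipshitz and Zeilberger \cite{Lip88}. Denote by $G_1,G_2,G_3$ the three
operators (\ref{eqn:G}) of the subsystem, and consider the operators
$$
r^{2i_0}\,q_1^{l_1}\cdots q_{N-3}^{l_{N-3}}\,G_1^{i_1}G_2^{i_2}G_3^{i_3}
$$
whose exponents sum to at most $\ell$. They are linearly independent, as their
principal symbols show. There are $N+1$ exponents, so their number grows as
$\ell^{N+1}$.

Fix a basis over $\C(\x)$ for the derivatives of $h$. In this basis, the images
of $h$ and $Kh$ under these operators have rational coefficients with a common
denominator and with numerators of degree $O(\ell)$. They lie in a complex vector
space of dimension $O(\ell^N)$. For large $\ell$, some nonzero linear combination
of the operators thus annihilates both $h$ and $Kh$.

Let $\Sigma$ be the set of $k$ for which $c_k$ is not identically zero. Choose a
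point $(r,\q)$ in the smaller box at which $c_k\neq0$ for all $k\in\Sigma$, and
at which the combination just found is a nonzero operator $Q$ on the sphere.
Almost every point has these properties. Being a polynomial in $G_1,G_2,G_3$,
the operator $Q$ commutes with $\Lambda$. At each interior point $\omega$ we
therefore have
$$
\sum_kc_k\lambda_k^n\,(Q\varphi_k)(\omega)=0,\qquad n=0,1,2,\dots
$$
By (\ref{eqn:decay}), the function
$$
\tau\mapsto\sum_kc_k\cos(\tau\sqrt{\lambda_k})\,(Q\varphi_k)(\omega)
$$
is analytic in a strip around the real axis. All its derivatives vanish at
$\tau=0$, so it vanishes identically. Taking its mean against
$\cos(\tau\sqrt\lambda)$, and then repeating the argument for $Kh$, we obtain
for every $\lambda$
$$
\sum_{k:\lambda_k=\lambda}c_kQ\varphi_k=0,\qquad
\sum_{k:\lambda_k=\lambda}c_kE_kQ\varphi_k=0 .
$$
Each sum has at most two terms, and their values of $E_k$ are different. Hence
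\begin{equation}
Q\varphi_k=0\qquad\mbox{for all }k\in\Sigma .
\label{eqn:Q}
\end{equation}

We count dimensions once more, now over the field of rational functions on the
sphere. The differential operators of order at most $\ell$, taken modulo left
multiples of $Q$, form a space of dimension $O(\ell)$. The number of operators
$\Lambda^iK^n$ with $2i+4n\leq\ell$ grows as $\ell^2$. So there are rational
functions $b_{in}(\omega)$, not all zero, such that
$\sum b_{in}(\omega)\Lambda^iK^n$ is a left multiple of $Q$. By (\ref{eqn:Q}),
$$
\sum_{i,n}b_{in}(\omega)\lambda_k^iE_k^n=0\qquad\mbox{for all }k\in\Sigma .
$$
Fixing a generic $\omega$, we get a nonzero polynomial ${\cal F}$ with constant
coefficients such that ${\cal F}(\lambda_k,E_k)=0$ for all $k\in\Sigma$.
Applying ${\cal F}(\Lambda,K)$ termwise to the expansion of $h$ gives
\begin{equation}
{\cal F}(\Lambda_J,K_J)\,h=0
\label{eqn:F}
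\end{equation}
on an open subset of the chamber $W$. By analyticity it holds on all of $W$.

\subsection{Contradiction at a triple collision}

Continue (\ref{eqn:F}) across the face $x_i=x_{i+1}$. Since $h$ becomes
$\varepsilon_ih\circ s_i$, we find that (\ref{eqn:F}) also holds on $W$ with
$s_i(J)$ in place of $J$. The $s_i$ generate all permutations, so (\ref{eqn:F})
holds for {\it every} set of walkers of the same size. We now choose $J$ so that
$J\cap I=\{j,j+1\}$. This is possible precisely because $N\geq4$ in the Bessel
case and $N\geq5$ in the free case.

Let $\x^0$ be a point of $\overline W$ with $x_j=x_{j+1}=x_{j+2}$ and with no
other coincidence, all coordinates being positive in the Bessel case. The
tangent cone of $\Omega$ at $\x^0$ is the product of a wedge of angle $2\pi/3$
and a Euclidean space. By the boundary Harnack principle \cite{Anc78}, the
functions $h(\x^0+\epsilon\x)$, normalized at an interior point, converge as
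$\epsilon\to0$ to the unique normalized positive harmonic function of this cone
that vanishes on its boundary. The convergence holds with all derivatives in the
interior. The limit is (\ref{eqn:wedge}), with $\xi$ supported on $I$.

Let $n$ be the order of the operator in (\ref{eqn:F}). In the limit, its terms
of order $n$, with coefficients frozen at $\x^0$, annih'ilate
$\Im(\xi\cdot\x)^{3/2}$. The function $(\xi\cdot\x)^{3/2-n}$ and its complex
conjugate are linearly independent. So the principal symbol of
${\cal F}(\Lambda_J,K_J)$ vanishes at $(\x^0,\xi)$ for every such $\x^0$.

This symbol is a nonzero weighted homogeneous polynomial in $\sum L_i^2$ and
$\sum L_i^4$. Wherever $\sum L_i^2\neq0$, its vanishing confines the ratio
$$
R=\frac{L_1^4+L_2^4+L_3^4}{(L_1^2+L_2^2+L_3^2)^2}
$$
to a finite set. It remains to check that $R$ is not constant.

In the Bessel case, the components of $\x^0$ in $J$ have the form $(s,s,v)$, and
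those of $\xi$ are proportional to $(1,\varrho,0)$. Then
$$
L\propto\big(-\varrho v,\ v,\ (\varrho-1)s\big),\qquad
R=\frac{3s^2-v^2}{3s^2+v^2}.
$$
In the free case, list the walkers $j$ and $j+1$ last in (\ref{eqn:X}). The
position then has the form $(s,-s,v)$, and the covector is proportional to
$(1,1,b)$ with $b^2=-1/3$. Thus
$$
L\propto(-bs-v,\ v-bs,\ 2s),
$$
and the rational function $R$ equals $1/2$ at $s=0$ and $73/50$ at $v=0$.

In both cases $(s,v)$ ranges over an open set as $\x^0$ varies, so $R$ takes
infinitely many values. This contradiction shows that $h$ is not D-finite, and
it completes the proof of Theorem 1.

\subsection{Absence of Gaussian matrix models}

Let $Z$ be a random vector of any finite dimension whose density is proportional
to
$$
e^{-|Z|^2/2}\prod_l|p_l(Z)|^{\nu_l},
$$
with finitely many nonzero real polynomials $p_l$ and real exponents
$\nu_l\geq0$. Let $\Psi$ be a real polynomial map with $N$ components. By
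Bernstein's theorems \cite{Ber72} (see also \cite{Oak13}), the density of $Z$ is
a holonomic distribution, and so is its direct image, the law of $\Psi(Z)$. A
holonomic distribution is D-finite on every connected open set on which it is an
analytic function.

Suppose that $\Psi(Z)$ had the law of the power sums $(\sum_iy_i^k)_{k=1}^N$, or
$(\sum_iy_i^{2k})_{k=1}^N$, of the final positions of the meander. On $W$, the
function $g_T$ would then be the density of $\Psi(Z)$ composed with a polynomial
map and multiplied by a constant times its Jacobian. It would therefore be
D-finite. Theorem 1 gives the following consequence.

\medskip\noindent
{\bf Corollary.} {\it For a mixed system with $N\geq4$ in the Bessel case or
with an absorbing wall, and with $N\geq5$ in the free case, no such $Z$ and
$\Psi$ exist. In particular, the final positions are not distributed as the
eigenvalues of a hermitian matrix, or as the singular values of a rectangular
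matrix, whose entries are polynomials in finitely many Gaussian variables. The
same holds for the nonnegative eigenvalues of such a matrix with particle-hole
symmetry.}

\section{CONCLUDING REMARKS}

We have classified the mixed families of vicious walkers with equal diffusion
constants according to the D-finiteness of the final densities of their
meanders. The results are as follows.
\begin{description}
\item{(i)} Three Bessel walkers are solvable in every real dimension $d\geq1$.
Their symmetric modes have a simple spectrum, which is determined by Theorem 2.
The case $d=1$ also gives the exponents of four free walkers in the families
$(2,2)$ and $(1,2,1)$.
\item{(ii)} Every mixed system of four or more Bessel walkers, and every mixed
system of five or more free walkers, is unsolvable.
\item{(iii)} The final positions in the unsolvable systems cannot be represented
by finitely many Gaussian variables, in the sense of the Corollary.
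\end{description}
The scheme of hidden symmetries proposed in \cite{KTNK03} thus reaches beyond
the random matrix classes. In the solvable cases the symmetry is the commuting
operator $K$. In the larger systems it is this operator, inherited from a
subsystem, that obstructs solvability.

Our negative result concerns the density. It does not exclude that the exponent
of a larger system has an exact characterization of another kind. We also do not
know whether any of the exponents tabulated in Section IV is irrational. Unequal
diffusion constants and the laggard problem \cite{AJMKR03}, whose cone is not
convex, lie outside the present argument.

\end{document}
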